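# Locally Strong Convexity of CP Tensor Decomposition with Low-Precision Factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local convergence guarantees for CP tensor decomposition rely on the normalized objective being strongly convex near the true factors. Yang, Shan and Zhang proved this for generic real factors and ranks close to the parameter count. Factors stored in a fixed number format form a finite set, on which a generic statement gives no information. We prove locally strong convexity for factors with independent discrete entries, for every order $m\ge3$, comparable dimensions, and ranks up to a $1-o(1)$ fraction of the parameter count. One bit per entry is enough, and the entries need not be centered or identically distributed. In particular, the result applies to stochastic roundings of worst-case factors whose entries stay away from the grid. For entries uniform on a finite alphabet, we determine the probability of a singular Hessian up to an exponentially small relative error. For $n\times n\times n$ tensors with random sign factors, it is $(3+o(1))\,r(r-1)2^{-n}$ for all ranks $2\le r\le(1-n^{-1/3}\log n)\,n^3/(3n-2)$.

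**Key words.** Tensor decomposition, low-precision representation, strong convexity, discrete random matrices.

**MSC codes.** 15A69, 60B20, 14N07

## 1. Introduction

The CP decomposition writes a tensor of size $N_1\times\cdots\times N_m$ as a sum of $r$ rank-one tensors. It is often computed by applying a gradient method to the squared error. The local analysis of such methods requires the Hessian at the true factors to be positive definite once the scaling freedom is removed. The normalized problem has $rD$ variables and $N$ residuals, where
$$D=N_1+\cdots+N_m-m+1,\qquad N=N_1\cdots N_m .$$
Hence $r\le N/D$ is necessary.

Yang, Shan and Zhang [13, Theorem 4.1] proved positive definiteness for generic factors and all $r$ up to an explicit bound $r_m$ close to $N/D$. They used it to analyze a mixed-precision stochastic gradient method. By Terracini's lemma, the generic statement amounts to the nondefectivity of a secant variety of a Segre variety. In that form it was studied by Strassen [11], Lickteig [8], and Abo, Ottaviani and Peterson [2]. Blomenhofer and Casarotti [6] proved it in every format for $r\le N/D-D$.

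All of these theorems allow an exceptional set of measure zero, which could contain every factor representable in low precision. The Schwartz–Zippel lemma transfers them to entries uniform on $Q$ levels, with failure probability at most $(m-1)rD/Q$. Near the largest rank this needs about $\log_2N$ bits per entry, and for 8-bit entries it is empty once $rD\ge128$.

The results for discrete factors that we know of concern linear independence of the rank-one tensors themselves. See Abbe, Shpilka and Wigderson [1], Baldi and Vershynin [5], and Anari et al. [4]. Independence of this kind controls one diagonal block of the Hessian, but not the interaction between modes. Incoherence arguments give local convergence for random $n\times n\times n$ tensors of rank $o(n^{3/2})$ [3], whereas the parameter count is about $n^2/3$.

In this paper, we replace genericity by a hypothesis that low-precision factors can satisfy. Let $n$ be the smallest dimension, and let the dimensions be comparable. Our contributions are as follows.

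- We prove that the Hessian is positive definite with high probability for independent discrete entries whenever $r\le(1-n^{-1/2}\log^2n)N/D$. The number of bits does not grow with the tensor, and no incoherence is assumed. The rank range is optimal up to a factor $1-o(1)$.
- For $r\le(1-n^{-1/3}\log n)N/D$, we bound the failure probability with the optimal exponent.
- For uniform entries in the same range, we find the exact asymptotics of the failure probability. Almost all failures come from two rank-one terms that agree in $m-2$ modes. This parallels the dominance of the simplest dependencies among random sign vectors [10, 12].

To our knowledge, these are the first results of this kind at a fixed precision and near the parameter count.

Several ideas in the proof have earlier sources. Passing from a defect to a linear space contained in the span of the tangent spaces is modeled on the apex and stationarity argument of [6], which its authors trace to Ådlandsvik and Nenashev. That argument needs generic points and a group action, and we have neither. We use an averaging argument in the spirit of the pinning lemmas of [7, 9], followed by an iteration over quotient spaces. Lemma A.2 is a version of the small-ball bounds in [1, 4, 5, 10].

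## 2. Preliminary

### Notation

We write $[n]=\{1,\dots,n\}$ and use $e_i$ for unit vectors. The first row and the $l$-th column of a matrix $\mathbf U$ are $\mathbf U(1,:)$ and $\mathbf U(:,l)$. We fix $m\ge3$ and $\kappa\ge1$, and consider dimensions
$$\kappa n\ge N_1\ge\cdots\ge N_m=n .$$
Throughout, $n$ is sufficiently large. Positive constants $c,C$ and all asymptotic estimates depend only on $m$, $\kappa$ and the parameters $p,\theta$ below. A probability is *negligible* if, for every fixed $K$, it is at most $e^{-Kn}$ for all large $n$.

Since $D\ge N_1+n$, we have
$$\frac ND\le\frac{\kappa}{\kappa+1}\cdot\frac N{N_k}\qquad(k\in[m]).\tag{2.1}$$

### 2.1. Tensors

For matrices $\mathbf U_k\in\mathbb R^{N_k\times r}$, put
$$[\![\mathbf U_1,\dots,\mathbf U_m]\!]=\sum_{l=1}^r\mathbf U_1(:,l)\otimes\cdots\otimes\mathbf U_m(:,l).$$
Let $\mathcal A=[\![\mathbf U_1^*,\dots,\mathbf U_m^*]\!]$ and $\mathbf u_k^T=\mathbf U_k^*(1,:)$. As in [13], we remove the scaling freedom by fixing the leading rows in modes $2,\dots,m$. The objective is
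$$f(\Theta)=\big\|\mathcal A-[\![\mathbf U_1,[\mathbf u_2^T;\tilde{\mathbf U}_2],\dots,[\mathbf u_m^T;\tilde{\mathbf U}_m]]\!]\big\|_F^2,\qquad\Theta=(\mathbf U_1,\tilde{\mathbf U}_2,\dots,\tilde{\mathbf U}_m).$$
The true factors give a global minimizer $\Theta^*$. If $\nabla^2f(\Theta^*)$ is nonsingular, then it is positive definite, and by continuity $f$ is strongly convex on a ball around $\Theta^*$.

### 2.2. Precision Representations

The numbers in a fixed-point or floating-point format are rational. A rational number whose denominator is prime to $p$ has a residue modulo $p$.

**Assumption 2.1.** For a fixed prime $p$ and a fixed $\theta<1$, the following hold.

1. The entries of $\mathbf U_1^*,\dots,\mathbf U_m^*$ are rational, with denominators prime to $p$.
2. The entries of the leading rows are deterministic and nonzero modulo $p$.
3. The other entries are independent, and each takes every residue modulo $p$ with probability at most $\theta$.

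If the entries lie in a fixed finite subset of $\mathbb Q$, one can choose $p$ so that distinct values have distinct residues and nonzero values have nonzero residues. The assumption then says that the leading entries are fixed and nonzero, and that the other entries are independent with no value of probability above $\theta$.

## 3. Locally Strong Convexity

Our main result allows a different distribution for every entry.

**Theorem 3.1.** *Suppose that Assumption 2.1 holds.*

*(a) If $r\le(1-n^{-1/2}\log^2n)N/D$, then*
$$\mathbb P\big(\nabla^2f(\Theta^*)\text{ is singular}\big)\le\exp(-c\log^4n).$$

*(b) If $r\le(1-n^{-1/3}\log n)N/D$, then*
$$\mathbb P\big(\nabla^2f(\Theta^*)\text{ is singular}\big)\le\theta^{\,N_3+\cdots+N_m-o(n)}.$$

The next theorem shows that the exponent in (b) is sharp, and identifies the cause of failure. A *collision* is a pair $l\ne l'$ such that $\mathbf U_k^*(:,l)=\mathbf U_k^*(:,l')$ for at least $m-2$ modes $k$.

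**Theorem 3.2.** *Fix a set $\Sigma\subset\mathbb Q$ of finite size $Q\ge2$. Let the leading rows be all ones, and let the other entries be independent and uniform on $\Sigma$. If $2\le r\le(1-n^{-1/3}\log n)N/D$, then*
$$\mathbb P\big(\nabla^2f(\Theta^*)\text{ is singular}\big)=\big(1+O(e^{-cn})\big)\binom r2\sum_{1\le i<j\le m}\ \prod_{k\ne i,j}Q^{-(N_k-1)} .$$
*Given that the Hessian is singular, there is a collision with probability $1-O(e^{-cn})$. The constants depend only on $m,\kappa,\Sigma$.*

Both theorems are proved in Appendix A. Theorem 3.2 also covers fully random sign matrices, because multiplying a column by its leading sign does not change the rank of the Hessian. For $m=3$ and equal dimensions, this gives the formula in the abstract.

Stochastic rounding to the grid $\delta\mathbb Z$ sends a number to one of its two neighboring grid points, with the probabilities that preserve its mean. The following corollary puts no condition on the relative position of the columns. They may all be equal before rounding.

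**Corollary 3.3.** *Fix $0<\gamma\le1/2$, and let $\delta=2^{-b}$ for an arbitrary integer $b\ge0$. Let $\mathbf X_k\in\mathbb R^{N_k\times r}$ have leading rows of ones, and suppose that every other entry of $\mathbf X_k/\delta$ has fractional part in $[\gamma,1-\gamma]$. Obtain $\mathbf U_k^*$ by independent stochastic rounding of the entries of $\mathbf X_k$ to $\delta\mathbb Z$. If $r\le(1-n^{-1/3}\log n)N/D$, then $f$ is strongly convex around $\Theta^*$ with probability at least*
$$1-(1-\gamma)^{N_3+\cdots+N_m-o(n)},$$
*uniformly in $b$ and in the matrices $\mathbf X_k$.*

*Proof.* Neighboring grid points have distinct residues modulo $3$. Thus Assumption 2.1 holds with $p=3$ and $\theta=1-\gamma$, and Theorem 3.1(b) applies. ∎

**Remark 3.4.** These results are asymptotic, and they give no useful lower bound on the strong convexity constant. They do not enlarge the known rank range for generic real factors. The generic theorems of [6, 13] reach at least $(1-O(1/n))N/D$, so they cover a vanishing fraction of ranks that Theorem 3.1 does not.

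## 4. Conclusion

Locally strong convexity of the normalized CP problem does not require generic real factors. It holds with high probability for factors with a bounded number of bits per entry, at almost all ranks allowed by the parameter count. This supplies, for such factors, the convexity used in the local convergence analysis of [13]. For uniform entries, the failure probability is asymptotically the probability of a collision. We leave open whether the same formula holds closer to $r=N/D$.

## Appendix A. Proofs of Theorems 3.1 and 3.2

We first reduce the problem to the independence of tangent spaces over $\mathbb F=\mathbb F_p$. Next we show that a new tangent space is very unlikely to meet the span of the previous ones. We then exclude relations that involve many rank-one terms. Finally, we estimate the probability of short relations.

### A.1. Tangent Spaces and Random Rank-One Tensors

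For vectors $x_k\in V_k$, $k\in[d]$, we write $x$ both for the tuple $(x_1,\dots,x_d)$ and for $x_1\otimes\cdots\otimes x_d$. Put
$$T(x)=\sum_{k=1}^dx_1\otimes\cdots\otimes V_k\otimes\cdots\otimes x_d .$$
If all $x_k\ne0$, then $T(x)/\mathbb Fx\cong\bigoplus_kV_k/\mathbb Fx_k$. If some $x_k=0$, then $\dim T(x)\le\dim V_k$. If $x$ is a basis tensor for some bases of the $V_k$, then $T(x)$ is spanned by the basis tensors whose index is at Hamming distance at most one from that of $x$.

Let $x_k^l\in\mathbb F^{N_k}$ be the residue of $\mathbf U_k^*(:,l)$ divided by its leading entry. Thus $x^l_k(1)=1$.

**Lemma A.1.** *If $\dim\sum_{l=1}^rT(x^l)=rD$, then $\nabla^2f(\Theta^*)$ is positive definite.*

*Proof.* The residual vanishes at $\Theta^*$, so $\nabla^2f(\Theta^*)=2\mathbf J^T\mathbf J$, where $\mathbf J$ is the $N\times rD$ Jacobian of the residual (compare [13, Lemma A.1]). The vectors $x^l_k,e_2,\dots,e_{N_k}$ form a basis of $\mathbb F^{N_k}$. Hence the $D$ columns of $\mathbf J$ belonging to the $l$-th term reduce modulo $p$ to a spanning set of $T(x^l)$. Some minor of order $rD$ is therefore nonzero modulo $p$, and so it is nonzero. ∎

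Call a random vector over $\mathbb F$ *spread* if its coordinates are independent and each takes every value with probability at most $\theta$. The vectors $x^l_k$ are spread once their leading coordinate is deleted.

**Lemma A.2.** *(a) If $z$ is spread and the vectors $w_i$ have rank $\rho$, then $\mathbb P(\sum_iz(i)w_i=0)\le\theta^\rho$. In particular, $\mathbb P(x_k^l\in S)\le\theta^{N_k-1-\dim S}$ for every fixed subspace $S$.*

*(b) Let $z_k\in\mathbb F^{n_k}$, $k\in[d]$, be independent and spread. If a subspace $M\subset\bigotimes_k\mathbb F^{n_k}$ has codimension at least $\beta n_1\cdots n_d$, then*
$$\mathbb P(z_1\otimes\cdots\otimes z_d\in M)\le d\,n_1\cdots n_d\,\theta^{\beta\min_kn_k/d}.$$

*Proof.* (a) Choose $\rho$ independent vectors $w_i$ and condition on the other coordinates of $z$. At most one choice of the remaining $\rho$ coordinates solves the equation. For the second statement, delete the leading coordinate and work modulo the image of $S$.

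(b) The case $d=1$ follows from (a). For $d>1$, let $H$ be the space of multilinear forms annihilating $M$. For $i\in[n_d]$, put
$$H_i=\{g(\cdot,\dots,\cdot,e_i):\ g\in H,\ g(\cdot,\dots,\cdot,e_{i'})=0\text{ for all }i'>i\}.$$
Then $\sum_i\dim H_i=\dim H$. Hence at least $\beta n_d/d$ indices satisfy $\dim H_i\ge\beta(1-1/d)n_1\cdots n_{d-1}$.

By induction, outside an event of probability at most $(d-1)n_1\cdots n_d\theta^{\beta\min_kn_k/d}$, each of these $H_i$ contains a form that is nonzero at $(z_1,\dots,z_{d-1})$. The linear forms $g(z_1,\dots,z_{d-1},\cdot)$, $g\in H$, then include at least $\beta n_d/d$ forms in echelon position. Apply (a) to $z_d$. ∎

The next lemma is the main tool. If a subspace $M$ tends to contain tensors $\xi\otimes y$ for a random rank-one $y$, then after a few coordinates are deleted it contains most of a product space. Put $C_0=4(2/(1-\theta))^m$.

**Lemma A.3.** *Let $A$ be a finite-dimensional vector space over $\mathbb F$, let $W=\mathbb F^{n_1}\otimes\cdots\otimes\mathbb F^{n_d}$ with $d\le m$, and let $M\subset A\otimes W$ be a subspace. Let $y=y_1\otimes\cdots\otimes y_d$, with independent spread factors, and suppose that*
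$$\mathbb E\dim\{\xi\in A:\xi\otimes y\in M\}\ge\mu>0 .$$
*Let $0<\eta<1$, and let $t$ be an integer with $C_0\eta^{-1}\log(e\dim A/\mu)\le t<\min_kn_k$. Then one can delete at most $t$ coordinates from each factor of $W$ so that the images $\bar W,\bar M$ have the following property. There is a subspace $Z\subset A$ with*
$$\dim Z\ge\mu/2,\qquad\dim\big(\bar M\cap(Z\otimes\bar W)\big)\ge(1-\eta)\dim Z\cdot\dim\bar W .$$

*Proof.* Perform $t$ rounds of deletions, independently of $y$. Each round deletes one uniformly random remaining coordinate from each factor, independently across factors. Let $S_i(y)$ be the space of $\xi\in A$ for which the image of $\xi\otimes y$ lies in the image of $M$ after $i$ rounds. Then $S_i(y)\subset S_{i+1}(y)$.

The numbers $a_i=\mathbb E\dim S_i(y)$ lie in $[\mu,\dim A]$. Put $\Lambda=\log(e\dim A/\mu)\le t$. Some $i<t$ satisfies $a_{i+1}\le e^{\Lambda/t}a_i$, and therefore
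$$a_{i+1}-a_i\le2\Lambda a_i/t.$$
Fix this $i$. Let $\bar W,\bar M$ be the images after $i$ rounds, and let $j_1,\dots,j_d$ be the coordinates deleted in round $i+1$.

For each $k$, draw a new value for $y_k(j_k)$ from its distribution conditioned to differ from the current value. For $I\subset[d]$, let $y^I$ use the new values in the factors $k\in I$. Given the deletions, the law of the tuple $y^I$ is at most $(1-\theta)^{-d}$ times the law of $y$. Also $S_{i+1}(y^I)=S_{i+1}(y)$. Thus the space $S'=\bigcap_IS_i(y^I)\subset S_i(y)$ satisfies
$$
\begin{aligned}
\mathbb E[\dim S_i(y)-\dim S']&\le\sum_I\mathbb E\big[\dim S_{i+1}(y^I)-\dim S_i(y^I)\big]\\
&\le\Big(\frac2{1-\theta}\Big)^d(a_{i+1}-a_i)\le\frac{\eta a_i}2 .
\end{aligned}
$$
The sum $\sum_I(-1)^{|I|}y^I$ is a nonzero multiple of $e_{\mathbf j}=e_{j_1}\otimes\cdots\otimes e_{j_d}$. Hence $S'\otimes e_{\mathbf j}\subset\bar M$.

Condition on $y$ and on the first $i$ rounds. Put $Z=S_i(y)$, and let $\Delta$ be the conditional expectation of $\dim Z-\dim S'$. The tensor $e_{\mathbf j}$ is uniform among the basis tensors of $\bar W$, so
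$$\dim\big(\bar M\cap(Z\otimes\bar W)\big)\ge\sum_{\mathbf j}\dim\{\xi\in Z:\xi\otimes e_{\mathbf j}\in\bar M\}\ge(\dim Z-\Delta)\dim\bar W .$$
Finally, $\mathbb E[\dim Z-\Delta/\eta]\ge a_i/2\ge\mu/2$. Some outcome therefore has both $\dim Z\ge\mu/2$ and $\Delta\le\eta\dim Z$. ∎

### A.2. Quotients

Let $\varepsilon$ be either $n^{-1/2}\log^2n$ or $n^{-1/3}\log n$. In this subsection and the next, we take
$$r=\lfloor(1-\varepsilon)N/D\rfloor,\qquad\eta=\varepsilon/4 .$$

A *quotient* is a tuple $q=(K_1,\dots,K_m)$ of subspaces $K_k\subset\mathbb F^{N_k}$. Put $V_k=\mathbb F^{N_k}/K_k$, $n_k=\dim V_k$, and
$$|q|=\sum_kn_k,\qquad N(q)=\prod_kn_k,\qquad D(q)=|q|-m+1 .$$
Let $M_l(q)$ be the image of $T(x^1)+\cdots+T(x^l)$ in $\bigotimes_kV_k$. Define the codimension and the nullity by
$$h(q)=N(q)-\dim M_r(q),\qquad\nu(q)=rD(q)-\dim M_r(q).$$
The trivial quotient, with all $K_k=0$, has $h\ge\varepsilon N$. Our goal is to show that it has $\nu=0$.

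**Lemma A.4.** *Obtain $q'$ from $q$ by factoring out a subspace $Z\subset V_k$ of dimension $j$. Let $W=\bigotimes_{i\ne k}V_i$ and $w=\dim W$.*

*(a) If $j=1$, then $h(q')\ge h(q)-N/n$. If also all $n_i\ge2$, then $\nu(q')\ge(1-1/n_k)\nu(q)$.*

*(b) If $\dim(M_r(q)\cap(Z\otimes W))\ge(1-\eta)jw$, then*
$$h(q')\ge h(q)-\eta\big(N(q)-N(q')\big),\qquad\nu(q')\ge\nu(q)+j\big((1-\eta)w-r\big).$$

*Proof.* Let $a=\dim(M_r(q)\cap(Z\otimes W))$. Then
$$h(q')=h(q)-jw+a,\qquad\nu(q')=\nu(q)-jr+a.$$
This gives (b). It also gives the first part of (a), since $w\le N/n$.

For the second part of (a), let $\Pi\subset W$ be spanned by the images of the tensors $\bigotimes_{i\ne k}x_i^l$, $l\in[r]$. We have $V_k\otimes\Pi\subset M_r(q)$, so $a\ge\dim\Pi$.

Modulo $V_k\otimes\Pi$, the image of each $T(x^l)$ has dimension at most $\sum_{i\ne k}(n_i-1)$. This remains true if some $x_i^l$ with $i\ne k$ maps to zero, because then the dimension is at most $n_i$, and $m\ge3$. It follows that $\nu(q)\ge n_k(r-\dim\Pi)$. Therefore $r-a\le\nu(q)/n_k$, as required. ∎

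Call $q$ *reduced* if $e_1\in K_k$ for every $k$. For a reduced quotient, choose unit vectors whose images form a basis of $V_k$. Conditionally on the remaining coordinates of $x^l_k$, its image is spread in this basis.

Let $g(q)$ be the least total number of vectors that, together with suitable unit vectors, span $K_1,\dots,K_m$. For an integer $J\ge1$, say that $q$ has *complexity at most $J$* if $g(q)\le J$ or $|q|\le J$. In the first case, each $K_k$ is described by a set of coordinates and $J$ vectors. In the second case, it is described by $J$ linear forms. Hence there are at most $e^{CJn}$ such quotients.

For a fixed quotient with all $n_k\ge1$, define
$$\delta_l(q)=D(q)-\dim M_l(q)+\dim M_{l-1}(q),\qquad\mu_l(q)=\mathbb E[\delta_l(q)\mid x^1,\dots,x^{l-1}].$$
Then $0\le\delta_l(q)\le D$ and $\nu(q)=\sum_l\delta_l(q)$. For $u>r\mu>0$ we have
$$\mathbb P\big(\nu(q)\ge u,\ \max_l\mu_l(q)\le\mu\big)\le(er\mu/u)^{u/D}.\tag{A.1}$$
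Indeed, by convexity, the partial products of $\exp\big((\lambda\delta_l-(e^\lambda-1)\mu_l)/D\big)$ form a supermartingale. Markov's inequality with $e^\lambda=u/(r\mu)$ gives (A.1).

Fix $0<c_1<1/(4m\kappa)$ with $(1-2c_1m\kappa)^{m-1}>\kappa/(\kappa+1)$. Call $q$ *large* if $|q|\ge(1-c_1)\sum_kN_k$. Put
$$\mu_*=\exp\Big(-\frac{\varepsilon^2n}{100mC_0}\Big),\qquad t(\mu)=\Big\lceil\frac{8C_0}\varepsilon\log\frac n{\min\{\mu,1\}}\Big\rceil .$$
Since $\varepsilon^2n\ge\log^4n$, we have $t(\mu)\le\varepsilon n/(8m)$ for all $\mu\ge\mu_*$.

**Lemma A.5.** *There is a constant $c_2>0$ such that the following holds for every outcome of the factors. Let $q$ be reduced, with $h(q)\ge\varepsilon N/4$ and $\max_l\mu_l(q)\ge\mu\ge\mu_*$. Put $t=t(\mu)$. Then there are a positive integer $j\ge\mu/(4m)$ and a further quotient $q'$ of $q$ such that:*

1. *$|q'|\le|q|-j$ and $g(q')\le g(q)+2j$;*
2. *$h(q')\ge h(q)-mtN/n-\eta(N(q)-N(q'))$;*
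3. *if $q$ is large, then $\nu(q')\ge(1-2mt/n)\nu(q)+c_2jn^{m-1}$.*

*Proof.* Since $N(q)\ge\varepsilon N/4$, every $n_k$ is at least $\varepsilon n/4$, which exceeds $t$. Choose $l$ with $\mu_l(q)\ge\mu$. Regard $M=M_{l-1}(q)$ as fixed, and let $x$ be the image of an independent copy of $x^l$.

The codimension of $M$ is at least $\beta N(q)$, where $\beta=\varepsilon N/(4N(q))$. We have $\beta n_k\ge\varepsilon n/4$ for every $k$. Lemma A.2(b), applied conditionally on the nonbasis coordinates, gives
$$D\cdot\mathbb P(x\in M)\le DmN\theta^{\varepsilon n/(4m)}\le\mu_*/2 .$$

For each $k$, let $S_k$ be the space of $\xi\in V_k/\mathbb Fx_k$ such that $\xi\otimes\bigotimes_{i\ne k}x_i$ lies in the image of $M$ in $(V_k/\mathbb Fx_k)\otimes\bigotimes_{i\ne k}V_i$. Suppose $x\notin M$. Then $\dim T(x)=D(q)$, and $T(x)\cap M$ injects into $T(x)/\mathbb Fx\cong\bigoplus_kV_k/\mathbb Fx_k$. Factoring out $x_k$ kills every summand of $T(x)$ except the $k$-th. So the $k$-th component of this injection lies in $S_k$. Consequently,
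$$\mu\le D\cdot\mathbb P(x\in M)+\sum_k\mathbb E\dim S_k .$$

Thus $\mathbb E\dim S_k\ge\mu/(2m)$ for some $k$. Fix values of $x_k$ and of the nonbasis coordinates in the other modes for which this inequality holds conditionally. Apply Lemma A.3 with $A=V_k/\mathbb Fx_k$, with $\mu/(2m)$ in place of $\mu$, and with the image of $M$.

We obtain a quotient $q''$ by factoring out $x_k$ and at most $t$ unit vectors in each other mode. We also obtain a subspace $Z$ of dimension $j\ge\mu/(4m)$. Since $M\subset M_r(q)$, the space $Z$ satisfies the hypothesis of Lemma A.4(b) in $q''$. Obtain $q'$ by factoring out $Z$ as well. Passing from $q$ to $q''$ factors out at most $mt$ lines, of which at most one is not spanned by a unit vector. This and Lemma A.4 give statements 1 and 2.

If $q$ is large, the $i$-th dimension of $q''$ is at least $(1-2c_1m\kappa)N_i\ge n/2$. By (2.1) and the choice of $c_1$, the quantity $(1-\eta)w-r$ for $q''$ is at least $c_2n^{m-1}$, for a constant $c_2>0$. Lemma A.4 now gives statement 3. ∎

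We iterate Lemma A.5. A defect leads to a quotient with large nullity, and large nullity forces another defect. The process shrinks the ambient space while keeping much of the codimension, which is impossible.

**Proposition A.6.** *Let $q_0$ be a reduced quotient with $g(q_0)=0$ and $\sum_kN_k-|q_0|\le\varepsilon n/8$. Outside an event of negligible probability, $\mu_l(q_0)<\mu_*$ for all $l\in[r]$.*

*Proof.* *Quotients that are not large.* Suppose that $q$ is not large and $h(q)\ge\varepsilon N/4$. Put $\sigma=|q|/\sum_kN_k<1-c_1$. The weights $N_k/\sum_iN_i$ are at most $\kappa/(\kappa+2)$, and $n_k/N_k\le1$. The weighted inequality of arithmetic and geometric means therefore gives
$$N(q)/N\le\sigma^{1+2/\kappa}\le(1-c_1)^{2/\kappa}\sigma .$$
Since $|q|\ge\varepsilon n/4\to\infty$, we also have $rD(q)=(1-o(1))\sigma N$. Thus there is a constant $0<c_3\le c_2/4$ such that all these quotients satisfy
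$$\nu(q)\ge rD(q)-N(q)\ge c_3|q|\,n^{m-1}.\tag{A.2}$$

*A uniform event.* Let $\mathcal G$ be the following event. For every integer $J\ge1$ and every reduced $q$ of complexity at most $J$ with all $n_k\ge1$,
$$\nu(q)\ge c_3Jn^{m-1}\quad\Longrightarrow\quad\max_l\mu_l(q)\ge J/\log n .$$
By (A.1), a given pair $(J,q)$ violates this with probability at most
$$(C/\log n)^{cJn^{m-2}}\le\exp(-c'Jn\log\log n).$$
Here we use $m\ge3$. There are at most $e^{CJn}$ quotients for each $J$. Summing over $q$ and $J$ shows that $\mathcal G$ fails with negligible probability.

*The iteration.* Assume that $\mathcal G$ holds and that $\max_l\mu_l(q_0)\ge\mu_*$. The quotient $q_0$ is large, and $h(q_0)\ge7\varepsilon N/8$ by Lemma A.4(a). Put $J_0=0$.

As long as $h(q_i)\ge\varepsilon N/4$, apply Lemma A.5 to $q_i$ to obtain $q_{i+1}$ and $j_i$. Use $\mu=\mu_*$ when $i=0$, and $\mu=J_i/\log n$ when $i\ge1$. Define
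$$J_{i+1}=\begin{cases}J_i+2j_i&\text{if }q_{i+1}\text{ is large},\\|q_{i+1}|&\text{otherwise.}\end{cases}$$
The corresponding values $t_i=t(\mu)$ satisfy $t_0\le\varepsilon n/(8m)$ and $t_i=O(\varepsilon^{-1}\log n)$ for $i\ge1$.

By $\mathcal G$, these applications of Lemma A.5 are justified if, whenever $i\ge1$ and $h(q_i)\ge\varepsilon N/4$,
$$J_i\ge1,\qquad q_i\text{ has complexity at most }J_i,\qquad\nu(q_i)\ge c_3J_in^{m-1}.\tag{A.3}$$
If $q_i$ is not large, (A.3) follows from (A.2). For large quotients we argue by induction. If $q_{i+1}$ is large, then so are all earlier quotients, and statement 1 of Lemma A.5 gives $g(q_{i+1})\le J_{i+1}$. Since $J_i\le4mj_i\log n$ and $J_0=0$, we have $J_it_i/n=o(j_i)$. Statement 3 then gives
$$\nu(q_{i+1})\ge\big((1-2mt_i/n)c_3J_i+c_2j_i\big)n^{m-1}\ge c_3(J_i+2j_i)n^{m-1}.$$
This proves (A.3).

*The contradiction.* Each step with $i\ge1$ between large quotients multiplies $J_i$ by at least $1+1/(2m\log n)$, and $J_i\le2\sum_kN_k$. Each step from a quotient that is not large multiplies $|q_i|$ by at most $1-1/(4m\log n)$. Hence the process stops after $O(\log^2n)$ steps, at a quotient $q$ with $h(q)<\varepsilon N/4$.

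On the other hand, the last terms in statement 2 of Lemma A.5 telescope, so
$$h(q)\ge\frac78\varepsilon N-\frac18\varepsilon N-O\Big(\frac{N\log^3n}{\varepsilon n}\Big)-\eta N=\Big(\frac12-o(1)\Big)\varepsilon N ,$$
because $\varepsilon^2n\ge\log^4n$. This is a contradiction. ∎

### A.3. Relations with Large Support

Since $x_k^l(1)=1$, each element of $T(x^l)$ has a unique expression
$$\lambda_lx^l+\sum_{k=1}^mx_1^l\otimes\cdots\otimes\xi_k^l\otimes\cdots\otimes x_m^l,\qquad\lambda_l\in\mathbb F,\quad\xi_k^l(1)=0 .$$
A *relation* is a family $(\lambda_l,\xi^l)_{l\in[r]}$ for which these elements sum to zero. Its *support* is the set of $l$ with $(\lambda_l,\xi^l)\ne0$. Put
$$s=\lceil n/\log^{3/2}n\rceil .$$
There are only $e^{o(n)}$ subsets of $[r]$ of size at most $3s$.

**Proposition A.7.** *Let $\varepsilon=n^{-1/3}\log n$. Outside an event of negligible probability, every relation has support of size less than $3s$.*

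*Proof.* Put $\rho=\lceil\log n\rceil$. For a mode $k\in\{1,2\}$, which we suppress in the notation, define
$$y^l=\bigotimes_{i\ne k}x_i^l,\qquad\Pi=\operatorname{span}\{y^l:l\in[r]\},\qquad T_L=\sum_{l\in L}T(y^l).$$

*Two rank estimates.* The following hold outside an event of negligible probability.

- (E1) In every mode $i$, any $s$ of the vectors $x_i^l$ have rank at least $s-\rho$.
- (E2) For $k\in\{1,2\}$ and every $L$ with $|L|\le2s$, the tensors $y^l$, $l\notin L$, have rank at least $r-|L|-\rho$ modulo $T_L$.

For (E1), expose the $s$ vectors in order. By Lemma A.2(a), each lies in the span of the previous ones with conditional probability at most $\theta^{n-1-s}$.

For (E2), first expose the terms in $L$, and then the others in order. The span of $T_L$ and the previous $y^l$ has dimension at most $2sD+r$. By (2.1) and $sD=o(n^2)$, this is at most $(1-c)\prod_{i\ne k}(N_i-1)$. Delete the leading coordinates and apply Lemma A.2(b). The next $y^l$ lies in that span with conditional probability at most $e^{-cn}$.

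In either case, a failure requires at least $\rho$ such occurrences. A union bound gives total probability at most $e^{o(n)}r^\rho e^{-cn\rho}$, which is negligible.

*Tangent vectors have large rank.* We claim that (E1) and (E2) imply the following property for $k\in\{1,2\}$.

- (R$_k$) If $|L|=s$ and $v_l\in T(y^l)\setminus\mathbb Fy^l$ for $l\in L$, then the $v_l$ have rank at least $s/4$ modulo $\Pi$.

By (E1), there is $L'\subset L$ with $|L'|\ge s-m\rho$ on which the factor vectors are independent in every mode. Extend them to bases, so that $y^l$ has index $(l,\dots,l)$ for $l\in L'$. Let $\Pi'$ be the span of these diagonal tensors.

Modulo $\Pi'$, each $v_l$ with $l\in L'$ is a nonzero combination of basis tensors at Hamming distance one from $(l,\dots,l)$. Since $m-1\ge2$, each basis tensor occurs for at most two values of $l$. The matrix with rows $v_l$ thus has no zero row, and at most two nonzero entries in each column. A basis chosen among its columns must meet every row, so its rank is at least $|L'|/2$.

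By (E2), $\Pi'$ has codimension at most $\rho$ in $\Pi\cap T_{L'}$. The rank modulo $\Pi$ is therefore at least $|L'|/2-\rho\ge s/4$. This proves the claim.

*Exposing the last rows.* Fix $k\in\{1,2\}$, and put $\tau=\lfloor\varepsilon n/10\rfloor$ and $u=n^{5/3}/\log n$. Let $q$ delete the last $\tau$ coordinates of mode $k$. Let $q_0$ delete, in addition, all leading coordinates.

Lemma A.4(a) gives $\nu(q)\le2\nu(q_0)$. Also $(er\mu_*/u)^{u/D}\le e^{-cn\log n}$. By Proposition A.6 and (A.1), the probability that $\nu(q)>2u$ is negligible.

Neither $\nu(q)$ nor (R$_k$) depends on the last $\tau$ rows of mode $k$. Condition on all other entries, and assume $\nu(q)\le2u$ and (R$_k$). Each relation restricts to one of the $p^{\nu(q)}\le p^{2u}$ relations of the truncated factors. The restriction determines the tensors
$$v_l=\sum_{i\ne k}\ \xi_i^l\otimes\bigotimes_{i'\ne i,k}x_{i'}^l\ \in T(y^l),$$
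with the factors placed in their natural order. Here $v_l\notin\mathbb Fy^l$ exactly when $\xi_i^l\ne0$ for some $i\ne k$.

If a truncated relation extends to a full relation, then each of the last $\tau$ coordinates $a$ satisfies
$$\sum_lx_k^l(a)\,v_l\in\Pi .$$
Suppose at least $s$ indices have $v_l\notin\mathbb Fy^l$. By (R$_k$) and Lemma A.2(a), these $\tau$ conditions hold with probability at most $\theta^{\tau s/4}$. The product $p^{2u}\theta^{\tau s/4}$ is negligible, because $\tau s$ has order $n^{5/3}/\sqrt{\log n}$.

Apply this for $k=1$ and $k=2$. Outside an event of negligible probability, every relation has $|L|<2s$, where $L=\{l:\xi^l\ne0\}$.

*The scalar coefficients.* Take $k=1$. For every $a\in[N_1]$, the $a$-th slice of the relation gives
$$\sum_{l\notin L}\lambda_lx_1^l(a)\,y^l\in T_L .$$
By (E2), these coefficient vectors lie in a space of dimension at most $\rho$. So the vectors $\lambda_lx_1^l$, $l\notin L$, have rank at most $\rho<s-\rho$. By (E1), fewer than $s$ of these $\lambda_l$ are nonzero. The support therefore has size less than $3s$. ∎

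### A.4. Proofs of the Theorems

If $r<\lfloor(1-\varepsilon)N/D\rfloor$, we may append independent columns satisfying Assumption 2.1. A relation among the original terms remains a relation, with the same support. Thus Proposition A.7 also holds for smaller $r$, and it suffices to prove Theorem 3.1(a) for the largest $r$.

*Proof of Theorem 3.1.* (a) Take $\varepsilon=n^{-1/2}\log^2n$, and let $q_0$ delete the leading coordinates. The nonnegative integer $\sum_l\delta_l(q_0)\mathbf 1\{\mu_l(q_0)<\mu_*\}$ has expectation at most $r\mu_*$. By Proposition A.6, it equals $\nu(q_0)$ outside an event of negligible probability. Hence
$$\mathbb P(\nu(q_0)\ne0)\le\exp(-c\log^4n).$$
If $\nu(q_0)=0$, Lemma A.4(a) shows that the trivial quotient also has nullity zero. Now apply Lemma A.1.

(b) By Lemma A.1 and Proposition A.7, it remains to consider nonzero relations supported in a set $L$ with $|L|\le3s$. Call mode $k$ *dependent on $L$* if the vectors $x_k^l$, $l\in L$, are linearly dependent. By Lemma A.2(a), this has probability at most
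$$3s\,\theta^{N_k-1-3s}=\theta^{N_k-o(n)}.\tag{A.4}$$

We claim that a nonzero relation supported in $L$ requires at least $m-2$ dependent modes. Suppose instead that three modes, say $1,2,3$, are not dependent. Apply the leading-coordinate functional in all other modes. This gives a relation of order three with the same $\lambda_l,\xi_1^l,\xi_2^l,\xi_3^l$. In suitable bases, its terms are supported on the disjoint Hamming balls of radius one around the indices $(l,l,l)$. Hence these coefficients all vanish.

The original relation now reads $\sum_{l\in L}x_1^l\otimes x_2^l\otimes x_3^l\otimes w_l=0$, where $w_l$ is the tangent vector formed from $\xi_4^l,\dots,\xi_m^l$. Each $w_l$ must vanish, so the relation is zero. This proves the claim.

The factor matrices are independent. Multiply (A.4) over $m-2$ modes, and sum over the choices of modes and the $e^{o(n)}$ sets $L$. The result is at most $\theta^{N_3+\cdots+N_m-o(n)}$. ∎

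*Proof of Theorem 3.2.* Choose a prime $p>Q$ modulo which the elements of $\Sigma$ are defined and distinct. Assumption 2.1 holds with $\theta=1/Q$, and two columns are equal exactly when their residues are equal. Put
$$P_0=\sum_{i<j}\prod_{k\ne i,j}\theta^{N_k-1}.$$
This is within a constant factor of $\theta^{N_3+\cdots+N_m}$.

*Collisions.* Suppose that terms $l$ and $l'$ agree outside modes $i$ and $j$. Form the rank-one tensor that uses the $l$-th column in mode $i$, the $l'$-th column in mode $j$, and the common columns elsewhere. It is nonzero and lies in the real tangent spaces of both terms. The corresponding columns of $\mathbf J$ are therefore dependent, and the Hessian is singular.

Consider the events given by a pair $\{l,l'\}$ and a set of $m-2$ modes in which the pair agrees. Their probabilities sum to $\binom r2P_0$. Given one of these events, any other has conditional probability at most $\theta^{n-1}$, since it requires at least one further, independent equality of columns. There are polynomially many events. Bonferroni's inequalities give
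$$\mathbb P(\text{there is a collision})=\big(1+O(e^{-cn})\big)\binom r2P_0.\tag{A.5}$$

*Other failures.* Suppose there is no collision, but there is a nonzero relation supported in a set $L$ with $|L|\le3s$. Call mode $k$ *special* if the distinct vectors among $x_k^l$, $l\in L$, are linearly dependent.

If no mode is special, the $x^l$, $l\in L$, are basis tensors in suitable bases. Their indices have pairwise Hamming distance at least three, because there is no collision. Their tangent spaces are then independent, a contradiction. So some mode is special. By the claim in the previous proof, it belongs to a set of $m-2$ dependent modes.

All columns have leading entry one, so a dependence among distinct columns has at least three nonzero coefficients. Fix such a coefficient vector, with three nonzero coefficients $\alpha_1,\alpha_2,\alpha_3$. In a nonleading row, condition on all entries except the corresponding three. The dependence takes the form
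$$\alpha_1z_1+\alpha_2z_2=a-\alpha_3z_3,$$
where $z_1,z_2,z_3$ are independent and uniform on $\Sigma\subset\mathbb F_p$.

The Cauchy–Davenport theorem states that $|X+Y|\ge\min\{p,|X|+|Y|-1\}$ for nonempty $X,Y\subset\mathbb F_p$. Thus the left side takes more than $Q$ values, each with probability at least $\theta^2$. At least one of them lies outside $a-\alpha_3\Sigma$. The equation therefore holds with probability at most $\theta(1-\theta^2)$.

There are at most $p^{3s}=e^{o(n)}$ coefficient vectors. Hence mode $k$ is special with probability at most
$$e^{o(n)}\big(\theta(1-\theta^2)\big)^{N_k-1}.$$
Combine this with (A.4) for the other $m-3$ modes, and sum over the modes and the sets $L$. The total is at most $e^{o(n)}(1-\theta^2)^nP_0=O(e^{-cn}P_0)$.

By Lemma A.1 and Proposition A.7, the probability of a singular Hessian without a collision is therefore $O(e^{-cn}P_0)$. Together with (A.5), this proves both assertions. ∎
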